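# Learning Can Select Against Limited Forecast Equilibria

Claude

*Autonomous unpublished manuscript*

**Abstract.** Jéhiel (1998) asserts that a learning process with plausibility levels and rare trembles selects limited forecast equilibria, provided the players consider all cyclical forecasting rules up to a large enough period $K$. This paper gives a counterexample. For lengths of foresight $(n,2)$ with $n$ large, there is an open set of games with the following property. For every large $K$, and every number of plausibility levels $k\ge C_nK$, no limited forecast equilibrium is stochastically stable, not even a self-confirming one. In every stochastically stable set, the far-sighted player's $n$-move prediction comes true in a fraction $O(1/n)$ of the rounds. The linear threshold for this loss of accuracy is optimal: when $k=o(K)$, the fraction tends to one. *JEL Classification Numbers:* C72, D83.

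## 1. INTRODUCTION

Equilibrium concepts for boundedly rational players usually require some part of the players' beliefs to be correct, and this requirement is usually defended as the outcome of learning. In the limited forecast equilibrium of Jéhiel (1995), player $i$ looks $n_i$ moves ahead and predicts those moves correctly.

Jéhiel (1998) offers the learning defense. Each player sorts a finite set of forecasting rules into $k$ plausibility levels, acts on the most plausible rule, and occasionally trembles. The set must contain all cyclical rules up to a period large enough to include the equilibrium rules. Proposition 1 of that paper states that, without trembles, the process settles at a self-confirming equilibrium. Its Proposition 2 states that vanishing trembles select limited forecast equilibria.

We show that both statements fail under their stated hypotheses. In our games the lengths of foresight are $(n,2)$, with $n$ large. Each player considers exactly the rules of period at most $K$, where $K$ is any large number. If $k\ge C_nK$, then in *every* stochastically stable set player 1's prediction is right in at most a fraction $C/n$ of the rounds. Equilibria exist, their rules are available, and the process visits them, but their long-run weight is zero. The result holds on an open set of games, for all the tremble and belief revision distributions that the model allows. We also show that such inaccuracy requires $k$ to be at least of order $K$.

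Two effects produce the result. First, two rules with periods at most $K$ can generate play with a longer period. A player may then have no correct rule to switch to. The original proofs assume that he has one, both in classifying absorbing sets and in proving Lemma 1(ii) of that paper.

Second, accurate beliefs are fragile. One tremble spoils about $n/2$ overlapping predictions of a correct rule, and a rival rule that happens to anticipate the tremble gains that many levels. We construct wrong beliefs against which no rival gains more than a constant number of levels per tremble in the long run. Rare trembles therefore select against accuracy.

The first effect is a failure of the grain of truth condition of Kalai and Lehrer (1993), in the spirit of Nachbar (1997). Beliefs that fit best without being correct are the subject of Esponda and Pouzo (2016). Our wrong beliefs confirm themselves through selected samples, a mechanism studied by Esponda (2008). Piccione and Rubinstein (2003) use de Bruijn sequences to model limited pattern recognition, and one appears here too.

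The closest precedent for the second effect is Cho and Kasa (2015), who use large deviations to determine which of several models an agent holds almost always. Ba (2021) shows, for a single agent, that a model persisting against every competitor must admit a self-confirming equilibrium. Mengel (2014) studies a different learning process for players with limited foresight. We know of no earlier counterexample to Jéhiel's theorem. Our final step, a comparison of exit costs, follows the method of Young (1993) and Ellison (2000).

Sections 2–4 recall the game, the equilibrium concept and the learning process. Section 5 states the results and describes the example. Section 6 discusses the assumptions, and Section 7 concludes. The proofs are in the Appendix.

## 2. THE MODEL

Two players with finite action sets $A_1,A_2$ move alternately. In *round* $t$, player 1 chooses $a_t$ and then player 2 chooses $b_t$. Player $i$ has a stage payoff $u_i:A_1\times A_2\to\mathbb R$ and a discount factor $\delta_i\in(0,1)$. He values a stream of alternating moves by

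$$v_i(x_0,\dots,x_m)=\sum_{j=0}^{m-1}\delta_i^{\,j}\,u_i(x_j,x_{j+1}),$$

where the arguments of $u_i$ are ordered with player 1's action first. For given action sets, a *game* is a point $(u_1,u_2,\delta_1,\delta_2)$.

## 3. THE LIMITED FORECAST EQUILIBRIUM

A *forecast* of player $i$ assigns to each of his actions a *prediction* of the next $n_i$ moves. A *rule* $f_i=(f_i^t)_t$ gives a forecast for every round. It *justifies* the strategy

$$\sigma_i^t(x')=\arg\max_{x\in A_i}v_i\big(x',x,f_i^t(x)\big),$$

where $x'$ is the opponent's last move. A game is *generic* if the maximizer is unique for every forecast and every $x'$.

A pair of rules forms an *$(n_1,n_2)$-solution*, or limited forecast equilibrium, if every prediction equals the continuation generated by the justified strategies. It forms a *self-confirming* solution if this holds along the path of play.

Every game has a periodic solution whose period is bounded in terms of $n_1,n_2,A_1,A_2$ (Jéhiel, 1995). Indeed, the behavior strategies for the next $\max(n_1,n_2)$ moves determine the current one, and this backward recursion on a finite set has a periodic orbit.

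## 4. THE LEARNING PROCESS

The process is that of Jéhiel (1998, Section 4). Player $i$'s *support* $F_i$ consists of all rules with period at most $K$ rounds, that is, $2K$ moves. A *belief* gives each rule $g\in F_i$ a level $s(g)\in\{1,\dots,k\}$, where $k>\max(n_1,n_2)+1$. Exactly one rule, the *leader*, has level 1. The other rules are *rivals*.

A player takes the action justified by his leader, except that with probability $\varepsilon$ he trembles and draws from a fixed full-support distribution. Trembles are independent.

Once the $n_i$ moves after his round-$t$ action have been played, player $i$ checks each rule's round-$t$ prediction for that action. The *score* of a rival $g$ is

$$Z_t(g)=\mathbf 1\{g\text{ was right}\}-\mathbf 1\{\text{the leader was right}\}.$$

If $s(g)-Z_t(g)\ge2$ for every rival, the new levels are $\min\{s(g)-Z_t(g),k\}$. Otherwise a rival has caught up, and the player *resets*: he draws a new belief from a distribution with full support on all beliefs. This distribution may depend on the updated levels but not on $\varepsilon$. The two players' draws are independent.

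We use two consequences of this rule. If a rival's scores against a leader sum to $k-1$ or more over an interval of rounds, a reset occurs. Conversely, if all rivals start at level $k$, the first reset requires such an interval.

The beliefs, the recent moves and the round number modulo $K!$ form a finite Markov chain. An *absorbing set* is a recurrent class of the chain with $\varepsilon=0$. As $\varepsilon\to0$, every limit point of stationary distributions is supported on absorbing sets. An absorbing set is *stochastically stable* if some limit point gives it positive weight.

The *accuracy* of an absorbing set is the long-run fraction of rounds in which player 1's leader is right. Solutions and self-confirming solutions have accuracy 1.

## 5. SELECTION AGAINST $(n_1,n_2)$-SOLUTIONS

We construct fixed action sets and absolute constants $n_0>C$. For each $n\ge n_0$, we construct a nonempty open set $\mathcal G_n$ of generic games and a constant $C_n$. The discount factors can be taken arbitrarily close to any prescribed pair in $(0,1)^2$.

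Throughout this section, the game lies in $\mathcal G_n$, the lengths of foresight are $(n,2)$, and $K\ge C_n$. We write $h=\lceil n/2\rceil$ for the number of player 2's moves in a prediction of player 1.

### 5.1. *Absorbing Sets*

**PROPOSITION 1.** *Every absorbing set is a cycle on which no reset occurs, and its accuracy is at least $1-k/K$.*

The proof rests on the following fact.

**LEMMA 1.** *Fix any pair of rules in $F_1\times F_2$. After any reset, with positive probability and without trembles, the process reaches in bounded time a moment at which these rules are the leaders and all rivals have level $k$.*

### 5.2. *Stochastic Stability*

The main result is the following.

**PROPOSITION 2.** *If $k\ge C_nK$, every stochastically stable set has accuracy at most $C/n$. In particular, the stationary probability of all solution states and self-confirming solution states tends to zero as $\varepsilon\to0$.*

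On a cycle without resets, no rival is right more often than the leader. So stochastically stable play follows the $n$-move predictions of any given rule in $F_1$, including an equilibrium rule, in at most a fraction $C/n$ of the rounds.

The proof compares two estimates. The first says that accurate beliefs are cheap to upset.

**LEMMA 2.** *From an absorbing set of accuracy $\alpha>0$, a reset can be caused by at most $\lceil k/(\alpha h)\rceil$ trembles.*

The second gives a pair of rules whose exit cost does not fall as $n$ grows.

**LEMMA 3.** *There is an absolute constant $C_1$ with the following property. If $k\ge C_nK$, there is a pair $(f_1,f_2)\in F_1\times F_2$ such that, starting with these leaders, all rivals at level $k$, and any past moves, the probability of a reset within $\varepsilon^{-k/C_1}$ rounds tends to zero as $\varepsilon\to0$.*

### 5.3. *The Example*

Player 1 has five *base actions*, $B=\{S,D,E_0,E_1,E_2\}$. His other actions are the *nodes* of 65 *tunnels*.

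Tunnel $j$ has nodes $z_{j,1},\dots,z_{j,j+3}$. The first $j+2$ nodes carry, in order, the letters of the word $1\,2^j\,0$, where the exponent denotes repetition. The last node carries no letter. The *target* of tunnel $j$ is $D$ for $j\le61$. The targets of tunnels $62,\dots,65$ are $S,E_0,E_1,E_2$. For a node $z$, let $z^+$ be the next node, or the target if $z$ is last.

Player 2 has three *labels* $0,1,2$. For each $a\in A_1$ he also has a *command* $[a]$ and a *dummy* $[a]'$.

The rules of Lemma 3 are built from a sequence $\xi$ of base actions and a sequence $\eta$ of labels, with coprime periods $p$ and $q$. A last node is always *open*. Any other node $z$ is open in round $t$ if its letter is $\eta_t$ and $z^+$ is open in round $t+1$. The strategies are

$$\sigma_1^t(b)=\begin{cases}\xi_t&\text{if $b$ is a label},\\ a&\text{if }b=[a]\text{ or }[a]',\end{cases}$$

$$\sigma_2^t(a)=\begin{cases}y&\text{if }a=E_y,\\ [a^+]&\text{if $a$ is a node open in round }t,\\ [z_{j,1}]&\text{if $a=D$ and $z_{j,1}$ is open in round }t+1,\\ \eta_t&\text{otherwise.}\end{cases}$$

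At most one $j$ qualifies in the third line. When one does, we call $t$ a *dispatch round*.

Each player's rule tracks his own sequence and treats the other sequence as noise. Player 1 departs from $\xi$ only when he is commanded to, and commands tend to be followed by the label 0, which he dislikes. So whichever action $\xi$ prescribes looks best to him. Player 2 plays a label other than $\eta_t$ only after some $E_y$, and then $D$ follows, which he dislikes. So whichever label $\eta$ prescribes looks best to him.

The tunnels ensure that every action of player 1 is tried at every phase of $\xi$. A rival therefore cannot differ from his leader without being tested on the path.

## 6. DISCUSSION

### 6.1. *On the Number of Plausibility Levels*

A larger $k$ means a better record of past evidence. In our games it destroys accuracy. By Propositions 1 and 2, accuracy tends to one when $k/K\to0$ and is at most $C/n$ when $k/K\ge C_n$. For fixed $n$, the threshold is thus of exact order $K$. We do not claim that exact equilibria are selected below it.

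### 6.2. *On the Supports and the Lengths of Foresight*

Lemma A4 below implies that, when $k\ge C_nK$, widely spaced trembles never dislodge the beliefs of Lemma 3. The next result, proved by Jéhiel's own argument, gives two cases in which only solutions can withstand such trembles.

**PROPOSITION 3.** *Consider any generic game. Suppose either that $\min(n_1,n_2)=1$, or that the supports are replaced by the sets of all rules whose period divides $K$. If the leaders do not form a solution, then finitely many trembles, spaced arbitrarily far apart, can cause a reset.*

So 2 is the shortest foresight that the short-sighted player can have in an example of our kind. The result also shows that our mechanism depends on the allowed periods not being closed under least common multiples. Raising $K$ does not remove that feature.

### 6.3. *On the Scope of the Example*

The action sets and the constants are very large, and we have not tried to reduce them. The construction uses $n_2=2$ and a large $n_1$. We do not know whether selection can fail with these supports when $n_1=n_2$.

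## 7. CONCLUSION

Including the equilibrium rules in the players' supports does not ensure that they learn a limited forecast equilibrium. In the games constructed here, players with enough plausibility levels abandon correct forecasts much sooner than certain wrong ones. A general learning foundation therefore needs a further hypothesis, for instance one that relates the supports to play out of equilibrium.

## APPENDIX

Put $H=20h$ and assume that $n$ is large. An *absolute* constant depends on none of $n,K,k,\varepsilon$. In Sections A.1–A.4, constants hidden in $O(\cdot)$ may depend on $n$ but not on $K,k,\varepsilon$.

We use the inequality of McDiarmid (1989). If a function of independent variables changes by at most $c_j$ when the $j$th variable changes, then it exceeds its mean by $s$ or more with probability at most $\exp(-2s^2/\sum_j c_j^2)$.

### A.1. *The Two Sequences*

Define the *code words* $w_j=0\,1\,2^j\,0\,0$ for $1\le j\le65$. Put $y_j=y$ if tunnel $j$ has target $E_y$, and $y_j=0$ otherwise. Let $\pi=10^{-7}$. A random *block* is one of the following:

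- a *double block* $w_iw_jy_j0^h$, with probability $\pi$ for each $i\le61$ and $j\le65$;
- a *single block* $w_i0^{h+1}$, with probability $2\pi$ for each $i\le61$;
- the block $1^h$, with the remaining probability $1-4087\pi$.

Every block has length between $h$ and $h+135$. A random *frame* is a word of length $H$ with a random block starting at position $10h$. Its other letters, called *filler*, are independent fair bits.

List the frames with multiplicities proportional to their probabilities. Concatenate them cyclically so that each ordered pair of list entries occurs exactly once, as in a de Bruijn cycle of order two. This defines $\eta$. Its period $q$ depends only on $n$. A uniformly chosen position of $\eta$ has a uniform offset in a random frame, and the next frame is independent.

The word $1\,2^j\,0$ occurs in $\eta$ only inside $w_j$. So the dispatch rounds are exactly the first rounds of code words.

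To specify $\xi$, we use finitely many *tests* $(\chi,\lambda)$:

- $\chi(t)=\mathbf 1\{\xi_t\ne S\}$, with $\lambda=1/10$;
- for each $x\in A_1^{h-1}$, the indicator $\chi_x(t)$ that $(\xi_{t+1},\dots,\xi_{t+h-1})$ differs from $x$ in at most $h/100$ places, with $\lambda=1/(4H|A_1|)$.

**LEMMA A1.** *For all large $K$ there are a prime $p\in(K/2,K]$, with $p>q$, and a $p$-periodic sequence $\xi$ in $B$ with the following properties.*

(i) *Every $E_y$ is followed by $D$, and any 61 consecutive terms include $D$.*

(ii) *For each label $y$ and all $1\le j,j'\le140$, there is a $t$ with $\xi_t=E_y$, $\xi_{t-j}\ne D$ and $\xi_{t-j'}\ne D$.*

(iii) *Let $\Delta\le qK$ not be divisible by $p$, and let $R$ be a union of residue classes modulo $\Delta$. For every test and every interval $I$,*

$$\sum_{t\in I\cap R}\chi(t)\le\lambda|I\cap R|+O(K).$$

*Proof.* Take $p$ by Bertrand's postulate, and cut a cycle of length $p$ into segments of lengths 30 and 31. Independently in each segment, put one adjacent pair $E_yD$ at a uniform position, with $y$ uniform. Put $S$ elsewhere. Then (i) holds.

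Each pattern in (ii) appears with probability bounded away from zero in any six consecutive segments. So (ii) holds with probability tending to one.

Each test satisfies $\mathbb E\chi(t)\le\lambda-c$ for some $c>0$ depending only on $n$. For the first test, $\mathbb E\chi(t)\le2/29$. For $\chi_x$, the window contains at least $h/32$ whole segments. Each agrees entirely with $x$ with probability at most $1/3$, while $\chi_x(t)=1$ requires at least two thirds of them to agree. Thus $\mathbb E\chi_x(t)\le e^{-h/144}$, which is less than $\lambda$ for large $n$.

For $\Delta\not\equiv0\pmod p$ and $1\le m\le p$, put

$$Y_t=\sum_{j=0}^{m-1}\big(\chi(t+j\Delta)-\lambda\big),\qquad W=\sum_{t\bmod p}\max(Y_t,0).$$

The points $t+j\Delta$ are distinct modulo $p$. So $Y_t$ depends on $O(m)$ segments, each of which changes it by $O(1)$. Hence $\Pr(Y_t>0)\le e^{-c'm}$, with $c'>0$ depending only on $n$. By a union bound, with probability tending to one, $Y_t\le0$ for all $t$, all $\Delta$ and all $m\ge(\log p)^2$.

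For smaller $m$, we have $\mathbb EW\le pme^{-c'm}=O(p)$, and one segment changes $W$ by $O(m)$. Thus $\Pr(W>\mathbb EW+p)\le e^{-c''p/m^2}$. Another union bound gives $W=O(p)$ for all $\Delta$ and $m\le p$ at once. The bound extends to $m>p$, because complete cycles have nonpositive sums.

Finally, $I\cap R$ splits into progressions of difference $\Delta$, with at most two different lengths. Their starting points lie among $\Delta$ consecutive integers, which cover each residue modulo $p$ at most $2q$ times. This proves (iii). Q.E.D.

### A.2. *The Rules and the Payoffs*

Player 1's prediction $f_1^t(a)$ is the following stream of $n$ moves. Player 1 follows $\sigma_1$. Player 2 answers each node $z$ with $[z^+]$ and each $E_y$ with $y$. He answers $S$ and $D$ with the label 1 throughout if $a=\xi_t$, and with the label 0 throughout if $a\ne\xi_t$. This rule has period $p$.

Player 2's rule has period $q$. It is $f_2^t(b)=(a,\sigma_2^{t+1}(a))$, where

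- $a=S$ if $b=\eta_t$;
- $a=D$ if $b$ is another label;
- $a$ is the action named by $b$ if $b$ is a command or a dummy.

Call two distinct actions of player 2 *twins* if, under every forecast, player 1 answers them alike.

**LEMMA A2.** *There is a nonempty open set $\mathcal G_n$ of generic games, independent of $K$, in which the following hold.*

(i) *$f_i$ justifies $\sigma_i$ for $i=1,2$.*

(ii) *Any two labels are twins, and so are $[a]$ and $[a]'$.*

(iii) *No forecast makes player 2 choose a dummy. For each label, some forecast makes him choose it after every action.*

(iv) *For each $a\in A_1$, some forecast makes player 1 choose $a$ after every action and has a dummy as player 2's last move in all its predictions.*

*Proof.* Fix any discount factors. We first build one game, using constants $L\ll M\ll M'$, and then perturb it.

*Player 1.* Write $\delta=\delta_1$. For labels $y$ and actions $x\in A_1$, set

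$$u_1(a,y)=\mathbf 1\{y=1\}-\delta\,\mathbf 1\{a=E_1\}-M\,\mathbf 1\{a\notin B\},$$

$$u_1(a,[x])=\begin{cases}M&\text{if }a=x,\\-\delta M&\text{otherwise,}\end{cases}\qquad u_1(a,[x]')=u_1(a,[x])+M'.$$

The two discounted payoffs along $z,[z^+],z^+$ cancel. So $v_1(b,a,f_1^t(a))$ is within $1/(1-\delta)$ of $u_1(a,b)$. For large $M$, player 1 therefore obeys commands and dummies, and he chooses a base action after a label.

Compare the base actions after a label. The predictions agree on all his later moves. The terms involving his current action $a$ and the first predicted label $y$ total

$$(\delta+\delta^2)\big(\mathbf 1\{y=1\}-\mathbf 1\{a=E_1\}\big).$$

This is zero if $a\ne\xi_t$ and nonnegative if $a=\xi_t$. In each later round $s$ with $\xi_s\in\{S,D\}$, the prediction for $\xi_t$ has label 1 where the others have label 0. One of $t+1,t+2$ is such a round. So $\xi_t$ is strictly best.

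*Player 2.* Now write $\delta=\delta_2$. Choose $L$ with $\delta^2L>2$ and $(1-\delta^2)L>2$, and put $G=(1+\delta^2)L$. For labels $y$, nodes $z$ and $a\in A_1$, set

$$u_2(S,y)=\frac G{\delta+\delta^2},\qquad u_2(D,y)=-1,\qquad u_2(a,[a])=0,$$

$$u_2(E_y,y)=u_2(z,[z^+])=u_2(D,[z_{j,1}])=L.$$

If $z$ carries a letter, set $u_2(z,y)=-1$ when $y$ is that letter and $u_2(z,y)=1$ for the other labels. All entries for dummies are $-M'$. All remaining entries are $-M$.

Under $f_2$, actions with entry $-M$ or $-M'$ are never optimal. The other replies to $a$ in round $t$ have these values:

| Reply | Value |
|---|---|
| the label $\eta_t$ | $u_2(a,\eta_t)+G$ |
| another label $y$ | between $u_2(a,y)-2$ and $u_2(a,y)+\delta^2L$ |
| $[z]$ with entry $L$, where $z$ is a node | $G$ if $z$ is open in round $t+1$; otherwise at most $L+1$ |
| $[a^+]$, where $a$ is a last node | at least $L-1$ |
| $[a]$ | at most $\delta^2L$ if $a\ne S$; less than $G$ if $a=S$ |

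We have $G-1>L+1$ and $L-2>\delta^2L$. So the best reply is $\eta_t$ at $S$, $y$ at $E_y$, and $[a^+]$ at a last node.

At $D$, and at a node with letter $\eta_t$, the label $\eta_t$ is worth $G-1$. It is beaten precisely by an available command to an open node. At a node with another letter, $\eta_t$ is worth $G+1$ and is best. This proves (i), with strict inequalities.

*The other properties.* For the pairs $b,\tilde b$ in (ii), the difference $u_1(\cdot,b)-u_1(\cdot,\tilde b)$ is constant, so they are twins.

For (iii), playing a dummy costs $(1+\delta_2)M'$, whereas a predicted dummy costs only $\delta_2^2M'$. To induce a given label, predict a dummy after every other action and no dummy after that label.

For (iv), take predictions that have a dummy as player 2's last move and are identical except in their first move. Let the first move be a dummy after $a$ and a label after every other action.

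*Perturbation.* Consider the family of games in which the differences $u_1(\cdot,b)-u_1(\cdot,\tilde b)$ above remain constant. A tie between two distinct current actions, under given predictions, is a polynomial equation on this family. Setting $\delta_i=0$ shows that the equation does not hold identically. So the family contains generic games arbitrarily close to ours.

For given $n$ there are finitely many forecasts. A close enough generic member of the family therefore keeps all the strict inequalities used above, and it keeps (ii). All games in a small neighborhood of this member have the same best replies to all forecasts. Let $\mathcal G_n$ be that neighborhood. Q.E.D.

### A.3. *The Natural Path*

Let $(\bar a_t,\bar b_t)$ be the path of $(\sigma_1,\sigma_2)$ on which a label is played at the end of every frame. We call it the *natural path*. It has period $pq$. If it is at $D$ in the first round of a code word $w_j$, it runs through tunnel $j$ and reaches the target in the round after that word. It has three properties.

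**(N1)** *Commands occur only during code words. We have $\bar a_t=\xi_t$ unless $\bar b_{t-1}$ is a command. In that case, $\xi$ equals $D$ in one of the at most two dispatch rounds in $[t-140,t-1]$.*

This holds because the code words of a block occupy at most 134 rounds.

**(N2)** *Any play that follows $(\sigma_1,\sigma_2)$ in rounds $t-210,\dots,t$ agrees with the natural path in round $t$.*

Indeed, the first 210 of these rounds contain at most two dispatch rounds, and hence 70 consecutive rounds with none. Tunnels have at most 68 nodes. So both plays have a label in the last of those 70 rounds, and they agree from the next move on.

**(N3)** *On the natural path, $f_2$ can be wrong only when $\bar b_t=\eta_t$.*

It is right after a command. A label $y\ne\eta_t$ is played only after $E_y$. A tunnel delivers $E_y$ only when $\eta_t=y$, by the choice of $y_j$. So $\xi_t=E_y$, and $D$ follows as predicted.

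Let $X_t$ be the $n$ natural moves after $\bar a_t$. Let $d(t)$ be the number of filler rounds among $t,\dots,t+h-1$. Within a frame, $d$ takes the value 0 at most 136 times, each of the values $1,\dots,h-1$ twice, and the value $h$ otherwise. Hence, for $x\ge0$,

$$\#\{t\text{ in a given frame}:d(t)\le x\}\le136+20x.\tag{1}$$

For a prediction $x$, write $X_t\approx x$ if the two streams differ in at most $d(t)/200$ places. Put $\Lambda=10^5$.

**LEMMA A3.** *Fix $t$ modulo $p$, and let $t$ be uniform modulo $q$.*

(i) *For every $a\in A_1$ and every prediction $x\ne f_1^t(a)$,*

$$\Pr\big(\bar a_t=a,\ X_t=f_1^t(a)\big)-\Pr\big(\bar a_t=a,\ X_t=x\big)\ge\frac{\pi}{2H}.$$

(ii) *For every prediction $x$, $\ \Pr\big(d(t)>\Lambda,\ X_t\approx x\big)\le\pi/(8H)$.*

*Proof.* Condition on the block of the current frame and on the offset of $t$. This fixes $d=d(t)$. The $d$ filler rounds are consecutive, and in them $\bar b_s=\eta_s$ unless $\xi_s$ is some $E_y$. So $X_t$ displays at least $\lfloor d/2\rfloor$ independent fair bits in fixed places. It follows that

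$$\Pr(X_t\approx x\mid\text{block, offset})\le2e^{-d/24}.\tag{2}$$

The probability in (ii) is thus at most $H^{-1}\big(\sum_{d>\Lambda}4e^{-d/24}+2He^{-h/24}\big)$. This is at most $\pi/(8H)$ for large $n$.

For (i), first let $a=\xi_t$. Suppose that rounds $t,\dots,t+h-1$ meet no single or double block. Then $\bar a_t=a$, all possible values of $X_t$ are conditionally equally likely, and $f_1^t(a)$ is one of them. So the conditional difference is nonnegative. It equals 1 when $t$ is the first round of a block $1^h$.

By (2), the remaining cases contribute at most

$$\frac{4087\pi}{H}\Big(136+\sum_{d\ge1}4e^{-d/24}\Big)\le\frac{232\cdot4087\pi}{H}$$

to the probability of $x$. The difference in (i) is therefore at least $(1-233\cdot4087\pi)/H\ge1/(2H)$.

Now let $a\ne\xi_t$. Choose a tunnel $j$ that has $a$ as a node or as its target. Let $t_1$ be the round in which $w_j$ must start for this tunnel to deliver $a$ in round $t$. By Lemma A1(i), there is an $i\le61$ with $\xi_{t_1-i-4}=D$. If the double block $(i,j)$ starts in round $t_1-i-4$, then $\bar a_t=a$ and $X_t=f_1^t(a)$. So the first probability in (i) is at least $\pi/H$.

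Every visit to $a$ in round $t$ follows a command issued during some code word. If that word is the last one in its block, then $X_t=f_1^t(a)$. Otherwise it is the first word of a double block $(i,j)$, and $X_t$ reveals $j$. Replace this block by the single block $i$, in the same position. This gives $\bar a_t=a$ and $X_t=f_1^t(a)$, and it has twice the probability.

For fixed $x$ the replacement is injective, because $x$ determines $j$. So the second probability in (i) is at most half the first. Q.E.D.

### A.4. *The Scores of Rivals*

Let play follow $(\sigma_1,\sigma_2)$ except at an arbitrary set of trembles, and score rivals against $f_1$ and $f_2$. For an interval $I$, let $N(I)$ count the trembles within $2H$ rounds of $I$.

Call a rival of player 2 *dormant* if it has both of the following properties.

- $Z_t=1$ requires a tremble in round $t+1$ and another in $[t-210,t]$.
- There are an action $b$ and a residue class of rounds $t$ such that playing $b$ in round $t$, with no tremble in round $t+1$, gives $Z_t=-1$.

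**LEMMA A4.** *There are an absolute constant $C_0$ and a number $c=c(n,K)>0$ such that every rival of either player is dormant or satisfies*

$$\sum_{t\in I}Z_t\le C_0N(I)-c|I|+O(K)\tag{3}$$

*for all intervals $I$ and all patterns of trembles.*

*Proof.* Let $g$ be a rival with period $r\le K$. Since $K<2p$, either $r=p$ or $p\nmid r$. Write $\bar Z_t$ for its score on the natural path.

*Step 1: Exposed rounds for player 1.* Let $N_t$ count the trembles in $[t-210,t+h]$. Call $t$ *exposed* if $N_t\ge1$ and $d(t)\le\Lambda N_t$.

Suppose a frame and its two neighbors contain $N$ trembles. By (1), the frame has at most $(136+20\Lambda)N$ exposed rounds. So $I$ has at most $3(136+20\Lambda)N(I)$ exposed rounds. Put $C_0=6(136+20\Lambda)$.

By (N2), the actual and natural moves in rounds $t,\dots,t+h$ differ in at most $422N_t$ places. If $t$ is not exposed, this number is at most $d(t)/200$.

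In Steps 2 and 3 we find numbers $U_t$ that do not depend on the trembles and satisfy

$$Z_t\le U_t+2\cdot\mathbf 1\{t\text{ is exposed}\},\qquad\sum_{t\in I}U_t\le-c|I|+O(K).\tag{4}$$

These inequalities imply (3).

*Step 2: Player 1, with $r=p$.* Let $J_t=\{a:g^t(a)\ne f_1^t(a)\}$, and put

$$U_t=\bar Z_t+\mathbf 1\{d(t)>\Lambda\}\sum_{a\in J_t}\Big(\mathbf 1\{X_t\approx g^t(a)\}+\mathbf 1\{X_t\approx f_1^t(a)\}\Big).$$

The first inequality in (4) is clear if $t$ is exposed or if $N_t=0$. In the remaining case, $d(t)>\Lambda$. Then $Z_t=1$ implies $X_t\approx g^t(a)$ for some $a\in J_t$, and $\bar Z_t=-1$ implies $X_t=f_1^t(a)$ for some $a\in J_t$. So $Z_t\le U_t$.

As $t$ runs over a residue class modulo $p$, it is uniform modulo $q$. By Lemma A3, the mean of $U_t$ on this class is at most $-|J_t|\pi/(4H)$. Some $J_t$ is nonempty. So $U$ is bounded, has period $pq=O(K)$, and has negative mean. This gives the second inequality in (4).

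*Step 3: Player 1, with $p\nmid r$.* Let $x(t,a)$ be the first $h-1$ moves of player 1 in $g^t(a)$. Put

$$U_t=\sum_{a\in A_1}\chi_{x(t,a)}(t)-\mathbf 1\{t\text{ is the first round of a block }1^h\}.$$

The first inequality in (4) is clear for exposed rounds, so suppose $t$ is not exposed. If $g$ is right, then $x(t,a_t)$ differs from the corresponding terms of $\xi$ in at most $h/200+134\le h/100$ places. So the sum is at least 1. If $t$ starts a block $1^h$, then $d(t)=0$, so $N_t=0$ and $f_1$ is right. Hence $Z_t\le U_t$.

For each $a$ and each word $x$, apply Lemma A1(iii) with $\Delta=r$ and $R=\{t:x(t,a)=x\}$. At least half of the frames have the block $1^h$. Therefore

$$\sum_{t\in I}U_t\le\frac{|I|}{4H}-\frac{|I|}{2H}+O(K).$$

*Step 4: Player 2.* By (N2), each tremble changes at most 212 of his scores. So (3) follows whenever

$$\sum_{t\in I}\bar Z_t\le-c|I|+O(K).\tag{5}$$

Call $t$ *regular* if $\xi$ equals $S$ in rounds $t$ and $t+1$ and in all dispatch rounds in $[t-140,t-1]$. By (N1), in a regular round $\bar b_t=\eta_t$ and $f_2$ is right.

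Let $\Delta$ be a multiple of $q$ allowed in Lemma A1(iii), and let $R$ be a union of classes modulo $\Delta$. On each class modulo $q$, regularity concerns at most four fixed shifts of $\xi$. Hence

$$\#\{t\in I\cap R:t\text{ is not regular}\}\le0.4\,|I\cap R|+O(K).\tag{6}$$

Suppose $r=p$. By (6), $f_2$ is right with frequency at least $0.6$. Fix $t$ modulo $p$ with $\xi_{t+1}=S$; at least nine tenths of the residues qualify. With probability at least $0.9$ over $t$ modulo $q$, round $t+1$ is filler. In that case $\bar b_{t+1}$ is a fair bit independent of $\bar b_t$. So $g$ is right with frequency at most $1-0.81/2<0.6$. Since $\bar Z$ has period $pq$, (5) follows.

Suppose $p\nmid r$. Put $\Delta=\operatorname{lcm}(r,q)$ and $R=\{t:g^t(\eta_t)\ne f_2^t(\eta_t)\}$. Outside $R$ we have $\bar Z_t\le0$, by (N3). In regular rounds of $R$ we have $\bar Z_t=-1$. So (6) gives

$$\sum_{t\in I}\bar Z_t\le-0.2\,|I\cap R|+O(K).$$

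This proves (5) if $R$ is nonempty. If $R$ is empty but $g^t(\bar b_t)\ne f_2^t(\bar b_t)$ for some $t$, then $\bar Z$ is periodic, nonpositive and sometimes $-1$. Again (5) holds.

In the remaining case, $R$ is empty and $g$ agrees with $f_2$ along the natural path. By Lemma A1(ii), (N1) and the Chinese remainder theorem, every label $y\ne\eta_t$ is played on that path in some round congruent to $t$ modulo $\Delta$. So $g$ differs from $f_2$ only at commands and dummies off the natural path.

By (N2), such an action requires a tremble in $[t-210,t]$. After it, $f_2$ is right unless there is a tremble in round $t+1$. Hence $g$ is dormant. Q.E.D.

### A.5. *Proofs of the Results in the Text*

*Proof of Lemma 1.* Suppose that no trembles occur. We may prescribe the outcomes of finitely many resets, since every outcome has positive probability. If both players reset at the same time, we are done.

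Suppose player 1 resets. Let player 2's leader have period $r$, where we may take $2\le r\le K$. Choose an $r$-periodic sequence of actions for player 1 that makes this leader wrong at least once per period. This is possible: pick $a_0$ freely, and let $a_1$ differ from the action that the leader predicts after its reply to $a_0$.

By Lemma A2(iv), an $r$-periodic rule makes player 1 play this sequence and always predicts a dummy as player 2's last move. Let him adopt it, with all rivals at level 2. By Lemma A2(iii), the rule is wrong at his next update, while some constant rule is right. So he resets at every update, and we let him choose the same belief each time.

Until player 2 resets, play becomes $r$-periodic. Some $r$-periodic rival of his is then always right, while his leader errs in every period of the cycle. So he resets within bounded time. Give him the prescribed belief. Player 1 updates at the same time or one move later, before player 2 updates again. Give him the prescribed belief too.

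Suppose instead that only player 2 resets. Player 1's leader, of period $r$, answers the labels 0 and 1 alike. Thus one of these labels, played constantly, makes that leader wrong at least once every $r$ rounds. Let player 2 adopt a rule that induces this label, and adopt it again at every reset. Play becomes $r$-periodic, so player 1 resets within bounded time. The previous case then applies. Q.E.D.

*Proof of Proposition 1.* For large $K$, the supports contain the rules of a solution. By Lemma 1, any reset can lead without trembles to these leaders, with all rivals at level $k$. After that, at most $h<k-1$ updates of each player concern earlier predictions, and all later predictions of the leaders are right. So no further reset occurs.

A recurrent class therefore contains no reset. Without resets and trembles the process is deterministic, so the class is a cycle.

For any $K$ consecutive rounds, some $K$-periodic rule is right in all of them. So the leader errs at most $k-2$ times in those rounds. Q.E.D.

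*Proof of Lemma 2.* Let $f$ be player 1's leader. Since $K\ge2h$, it has a period $r$ with $h\le r\le K$.

For each round $u$ on the cycle, let $\nu(u)$ count the rounds in $[u-h+1,u]$ in which $f$ is right. The mean of $\nu$ is $\alpha h$. Partition the rounds according to $(u\bmod r,\ b_u)$. On some part, say $(s,b)$, the mean of $\nu$ is at least $\alpha h$. Put $m=\lceil k/(\alpha h)\rceil$. By averaging, this part has consecutive members $u_1<\dots<u_m$ with $\sum_j\nu(u_j)\ge k$.

Let $\tilde b$ be a twin of $b$. Define an $r$-periodic rule $g$ from $f$ by replacing $b$ with $\tilde b$ wherever it is predicted for a round congruent to $s$. Each prediction contains at most one move of player 2 in such a round.

Let player 2 tremble to $\tilde b$ in rounds $u_1,\dots,u_m$. Unless a reset has already occurred, all other moves are unchanged.

Consider the predictions for rounds $u_1-h+1,\dots,u_m$. Where $f$ and $g$ differ, $f$ is now wrong, so $g$ has no negative score. Each prediction counted by some $\nu(u_j)$ now gives $g$ a score of 1. The total is at least $k$, so a reset occurs. Q.E.D.

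*Proof of Lemma 3.* Take the rules of Section A.2. In this proof, constants in estimates as $\varepsilon\to0$ may depend on everything except $\varepsilon$ and the interval considered.

Until the first reset, play follows $(\sigma_1,\sigma_2)$ apart from trembles. Extend it in this way for ever. These strategies depend only on the last move, so we may replace the past by the natural path followed by one tremble. This affects at most $h$ updates of each player, and the extra tremble is absorbed in the last term of (3).

A reset thus requires a rival and an interval $I$ with $\sum_{t\in I}Z_t\ge k/2$. We bound the probability of this event uniformly in $I$.

Suppose the rival satisfies (3). Choose $C_n$ so that the last term of (3) is at most $k/4$. The event then requires $N(I)\ge(k/4+c|I|)/C_0$. A union bound over sets of trembling moves bounds its probability by

$$O\big(4^{|I|}\,\varepsilon^{(k/4+c|I|)/C_0}\big)=O\big(\varepsilon^{k/(4C_0)}\big).$$

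Suppose the rival is dormant. The pair of trembles needed for $Z_t=1$ has probability at most $844\varepsilon^2$. Such pairs are independent for rounds at least 212 apart. Hence

$$\Pr\big(Z_t=1\text{ in at least }212m\text{ rounds of }I\big)\le\binom{|I|}{m}(844\varepsilon^2)^m.\tag{7}$$

If $|I|\le\varepsilon^{-3/2}$, take $m=\lfloor k/424\rfloor$. Then (7) is $O(\varepsilon^{m/2})$.

If $|I|>\varepsilon^{-3/2}$, use every second round of the residue class in the definition of dormancy. These rounds give independent chances, each of order $\varepsilon$, of a score of $-1$. By the Chernoff bound there is a $c'>0$ such that at least $c'\varepsilon|I|$ of these scores occur, except with probability at most $e^{-c'\varepsilon|I|}$. With $m=\lfloor c'\varepsilon|I|/212\rfloor$, (7) shows that as many positive scores have probability $(O(\varepsilon))^m$. Both bounds are smaller than every power of $\varepsilon$.

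So, for a large enough absolute constant $C_1$, each rival and interval contribute probability $O(\varepsilon^{3k/C_1})$. There are finitely many rivals and at most $\varepsilon^{-2k/C_1}$ relevant intervals. The total tends to zero. Q.E.D.

*Proof of Proposition 2.* Let $\mu_\varepsilon$ be a stationary distribution. Let $x$ be a state in an absorbing set of accuracy $\alpha>0$. Put $m=\lceil k/(\alpha h)\rceil$ and $T=\lfloor\varepsilon^{-k/C_1}\rfloor$.

Apply Lemmas 2, 1 and 3, in that order. They give $\ell$ and $c>0$, independent of $\varepsilon$, with the following property for small $\varepsilon$. Starting from $x$, with probability at least $c\varepsilon^m$, a reset occurs in the first $\ell$ rounds and none occurs in rounds $\ell+1,\dots,T$.

Two starting times of this pattern of resets cannot differ by a number in $[\ell,T-\ell]$. So the pattern starts at most $\ell$ times in any $T-\ell$ consecutive rounds. By stationarity,

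$$\mu_\varepsilon(x)\,c\,\varepsilon^m\le\frac{\ell}{T-\ell}.$$

Hence $\mu_\varepsilon(x)\to0$ whenever $m<k/C_1$. A stochastically stable set with $\alpha>0$ must therefore satisfy $k/(\alpha h)+1\ge k/C_1$. We may assume $k\ge2C_1$, so

$$\alpha\le\frac{2C_1}{h}\le\frac{4C_1}{n}.$$

Put $C=4C_1$ and take $n_0>C$. A solution state or self-confirming solution state is either transient at $\varepsilon=0$ or lies in an absorbing set of accuracy 1. In both cases its stationary probability tends to zero. Q.E.D.

*Proof of Proposition 3.* Let $g_1,g_2$ be the leaders. Let $\hat g_i$ be the rule that correctly predicts the strategies they justify. We claim that, for some $i$, the rule $\hat g_i$ lies in the support and differs from $g_i$.

This is clear if all periods divide $K$. In the other case, suppose without loss of generality that $n_2=1$. Then $\hat g_2$ has the period of $g_1$. If $\hat g_2\ne g_2$, take $i=2$. Otherwise both strategies have the period of $g_1$, and so does $\hat g_1$. Since the leaders do not form a solution, $\hat g_1\ne g_1$.

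Without trembles, $\hat g_i$ is always right. If $g_i$ errs infinitely often, a reset occurs. Otherwise, wait until it has stopped erring, and for as long after that as desired. Then let player $i$ tremble to an action, in a suitable round, at which the two rules differ.

The two rules agree on all predictions pending at that time. So $\hat g_i$ gains at least one level and loses none. At most $k-1$ repetitions cause a reset. Q.E.D.
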